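# The Size of ReLU Networks That Output Optimal Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n^*$ be the best uniform approximation of a convex function $f$ by $n$ linear pieces. We ask how many neurons a ReLU network of unrestricted depth needs in order to output $f_n^*$ exactly. It is known that $O(\sqrt n)$ always suffice. For real-analytic $f$ with $f''>0$, we determine when this can be improved on typical intervals: exactly when the graph of $f$ is a conic or $f$ is a logarithm, up to affine changes. The functions $x^2$, $1/x$ and $-\log x$ need $\Theta(\log n)$ neurons, and the other conics need $O(n^{1/3+\varepsilon})$. Every remaining function needs $\Theta(\sqrt n)$ neurons on almost every interval, an order already attained with two hidden layers. We also prove the $\Theta(\sqrt n)$ law for $x^3$ on $[0,1]$.

## 1 Introduction

A deep ReLU network can produce exponentially many linear pieces. These pieces cannot be chosen freely, and it is poorly understood which piecewise linear functions have small deep networks [2].

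A natural test case is the optimal $n$-piece approximation $f_n^*$ of a convex function on $[a,b]$. Liu and Liang [1] characterize it and generate its segments one by one, with $3n$ neurons. They leave open how dependence inside the network might be exploited. Some saving is always possible, since two hidden layers with $O(\sqrt n)$ neurons can output any continuous function with $n$ linear pieces [3]. For $x^2$ the saving is exponential: when $n$ is a power of two, Yarotsky's network [4] outputs $f_n^*$, up to an additive constant, with $O(\log n)$ neurons.

This paper asks which convex functions have optimal approximations that are cheaper than arbitrary piecewise linear functions. A dimension count gives no answer, because for fixed $f$ and $n$ the function $f_n^*$ depends only on the two numbers $a$ and $b$. Our contributions are as follows.

1. For every algebraic function other than a conic, we show that the algebraic degree of the optimal segments grows exponentially with $n$.
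2. For every transcendental function other than a logarithm, we show that the optimal knots, or the values of $f$ at them, are algebraically independent functions of $(a,b)$.
3. We deduce the sharp bound $\Theta(\sqrt n)$ in both cases, for almost every interval and with no restriction on depth or weights.
4. We construct asymptotically smaller networks for all conics and logarithms, so the list of exceptions is exact.

Section 1.1 reviews related work and Section 2 fixes notation. Section 3 states the classification and proves its lower bounds. Section 4 gives the architectures, Section 5 treats an explicit interval, and Section 6 concludes.

### 1.1 Related work

The equal-error principle for optimal segments goes back at least to Lawson [5]. The closest work we know on their algebraic nature is [6], which shows that the optimal breakpoint for $\sqrt{1+x^2}$ on $[0,1]$ with two pieces has degree 16. We study the growth in $n$ for all analytic functions and connect it to network size.

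Small exact networks are known for self-similar functions [3] and for iterates of refinement equations [7]. If only the error matters and the number of pieces is free, polylogarithmic size suffices for functions such as $x^3$ and $e^x$ [4, 8]. Our lower bounds show that exact optimality for a given number of pieces is far more expensive. The only earlier lower bound for $f_n^*$ at unrestricted depth that we know is $\Omega(\log n)$, from counting pieces.

Several of our methods come from other fields. Lower bounds by transcendence degree and by counting conjugates are classical in algebraic complexity [9, 10]. Our use of differential forms follows Ax [11]. The optimal polygon is inscribed in a curve and circumscribed about a translate of it, so for conics we use the Griffiths–Harris form of Poncelet's theorem [12, 13]. Degree growth in the related setting of algebraic billiards is studied in [14]. Repairing a network by taking a median is an idea from [15].

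## 2 Preliminaries

As in [1], a network is a composition $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ of real affine maps and the componentwise activation $\sigma(z)=\max(0,z)$. Its size is the number of hidden neurons. We write $\operatorname{size}(f_n^*)$ for the least size of a network equal to $f_n^*$ on $[a,b]$.

Unless stated otherwise, $f$ is real-analytic with $f''>0$ on an open interval $I\supset[a,b]$. We call $f$ *equivalent* to $g$ if $f(x)=Ag(Bx+C)+(\text{affine})$ with $A>0$ and $B\ne0$. A *logarithm* is a function equivalent to $-\log x$. A *conic* is a function whose graph lies on a curve of degree two. Solving for $y$ shows that every conic is equivalent to one of
$$x^2,\quad 1/x,\quad -\sqrt x,\quad -\sqrt{1-x^2},\quad \sqrt{1+x^2},\quad -\sqrt{x^2-1}.$$

Put $D(x,c)=f(x)-f(c)-f'(c)(x-c)$. By [1, Theorem 1 and Lemma 1], there are a unique $\delta>0$ and a unique chain $a=x_0<c_1<x_1<\dots<c_n<x_n=b$ with
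$$D(x_{i-1},c_i)=D(x_i,c_i)=\delta. \tag{2.1}$$
The optimal error is $\delta/2$, and
$$f_n^*=\max_{1\le i\le n}\ell_i,\qquad \ell_i(x)=f(c_i)+f'(c_i)(x-c_i)+\delta/2. \tag{2.2}$$
Let $\mathbf p\in\mathbb R^{2n}$ list the slopes and intercepts of the $\ell_i$.

The partial derivatives $D_x=f'(x)-f'(c)$ and $D_c=f''(c)(c-x)$ are nonzero for $x\neq c$. So (2.1) determines the chain analytically from $(a,\delta)$, and their signs give $\partial x_n/\partial\delta>0$. Hence $\delta$, $x_i$ and $c_i$ are analytic functions on the connected set $\{(a,b)\in I^2:a<b\}$. Polynomial relations among them and their $f$-values can therefore be tested locally.

We test them near $\delta=0$. Write $\delta=h^2/2$ and $D(x,c)=\frac12(c-x)^2U(x,c)$, where $U(x,x)=f''(x)$. Near a base point $(x_*,0)$, the equation $h=(c-x)\sqrt{U(x,c)}$ defines a holomorphic germ $c=S_h(x)$. With $T_h=S_{-h}^{-1}\circ S_h$, the chain starting at $x$ is
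$$x_i=T_h^i(x),\qquad c_{i+1}=S_h(x_i)\qquad(i\in\mathbb Z).$$
Changing $h$ to $-h$ sends $x_i$ to $x_{-i}$ and $c_i$ to $c_{1-i}$. Let $\mathcal M$ be the field of meromorphic germs at $(x_*,0)$, with the automorphism $(TG)(x,h)=G(T_hx,h)$.

## 3 Network Size of Optimal Approximations

### 3.1 Necessary and sufficient conditions for small networks

**Theorem 1.** *Let $f$ be real-analytic with $f''>0$ on an open interval $I$. As $n\to\infty$:*

*(a) If $f$ is equivalent to $x^2$, $1/x$ or $-\log x$, then $\operatorname{size}(f_n^*)=\Theta(\log n)$ on every $[a,b]\subset I$.*

*(b) If $f$ is any other conic, then $\operatorname{size}(f_n^*)=O(n^{1/3+\varepsilon})$ on every $[a,b]\subset I$, for every $\varepsilon>0$.*

*(c) In all remaining cases, $\operatorname{size}(f_n^*)=\Theta(\sqrt n)$ for Lebesgue-almost every pair $a<b$ in $I$.*

The lower bound in (c) rests on three lemmas. The first relates size to the algebra of $\mathbf p$. The other two treat algebraic and transcendental $f$.

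**Lemma 1.** *Suppose a network of size $N$ outputs $f_n^*$.*

*(i) The transcendence degree of $\mathbb Q(\mathbf p)$ is at most $(N+2)^2$.*

*(ii) If $\mathbf p$ is an isolated point of an algebraic set $Y\subset\mathbb C^{2n}$, defined over a countable field $F\subset\mathbb C$ by equations of degree at most $d$, then*
$$\log[F(\mathbf p):F]\le(2+\log d)(N+2)^2.$$

*Proof.* Let the layer widths be $N_0=1,N_1,\dots,N_L,N_{L+1}=1$. The map $A_l$ has $W_l=N_l(N_{l-1}+1)$ parameters, so
$$W:=\sum W_l\le(N+2)^2,\qquad \sum\sqrt{W_l}\le\tfrac12\sum(N_l+N_{l-1}+1)\le2(N+2).$$
In each segment choose a subinterval on which the activation pattern is constant. Freezing these patterns gives $\mathbf p=\Phi(\theta)$, where $\theta$ lists the parameters. The map $\Phi:\mathbb C^W\to\mathbb C^{2n}$ is polynomial with integer coefficients and has degree at most one in the parameters of each layer. This proves (i).

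In (ii), $\mathbf p$ is algebraic over $F$. Applying automorphisms of $\mathbb C$ over $F$ shows that each conjugate of $\mathbf p$ is isolated in $Y$ and lies in the image of $\Phi$. Thus $\Phi^{-1}(Y)$ has at least $[F(\mathbf p):F]$ irreducible components.

This set is open in a linear section of $\prod_l\mathbb P^{W_l}$, embedded by the forms of multidegree $(d,\dots,d)$. By Bézout's inequality [16], the number of components is at most the degree $d^W\,W!/\prod W_l!$ of that embedding. Finally, $\log t\le\sqrt t$ gives
$$\log\frac{W!}{\prod W_l!}\le\sum W_l\log\frac W{W_l}\le\sqrt W\sum\sqrt{W_l}\le2(N+2)^2.\qquad\square$$

### 3.2 Algebraic functions

Let $K_n\subset\mathcal M$ be generated over $\mathbb C(h)$ by $x_0,c_1,x_1,\dots,c_n,x_n$ and their $f$-values. For algebraic $f$, it is a finite extension of $K_0$.

**Lemma 2.** *If $f$ is algebraic and not a conic, then $[K_n:K_0]\ge2^n$ for all $n$.*

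*Proof.* The field $K_{n+1}$ is the compositum of $K_n$ and $TK_n$, and $TK_{n-1}\subset K_n$. So the degrees $[K_{n+1}:K_n]$ do not increase. If the bound fails, they are eventually one. Using $h\mapsto-h$, the whole two-sided chain and its $f$-values then generate a finite extension of $K_0$. We show that this forces a conic, by magnifying the chain near each point of the complex curve.

**Step 1: a local model.** Let $\mathcal C$ be the compact Riemann surface of $y=f(x)$, and put $s=dy/dx$. Fix $P\in\mathcal C$ and a meromorphic function $t$ on $\mathcal C$ with a simple zero at $P$. Let $x_P,s_P$ be the values of $x,s$ at $P$, taken to be zero at a pole. Then
$$x-x_P=At^\alpha(1+O(t)),\qquad s-s_P=Bt^\beta(1+O(t)),$$
with $AB\ne0$ and nonzero integers $\alpha,\beta$. The exact form $(s-s_P)\,dx=d(y-s_Px)$ has no residue, so $m=\alpha+\beta\ne0$.

View the chain as a sequence of points of $\mathcal C$. Continue its germs along $h=0$ to a punctured neighbourhood of $P$, avoiding the finitely many points where $x$ or $s$ is not a finite local coordinate. Polynomial relations persist. So the $t$-coordinates of the chain generate a field of some finite degree $M$ over $\mathbb C(t,h)$, where $t$ is the coordinate of the starting point.

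For nearby points $p,q$ we have $D(p,q)=\int_q^p(s-s(q))\,dx$. Give them the coordinates $\epsilon t$ and $\epsilon u$. Then $D/(AB\epsilon^m)$ is holomorphic near $(\epsilon,t,u)=(0,1,1)$ and is $(u-t)^2$ times a unit. At $\epsilon=0$ it equals
$$D_0(t,u)=\frac\alpha m t^m+\frac\beta m u^m-t^\alpha u^\beta. \tag{3.1}$$
Put $h^2/2=AB\epsilon^mH^2$. The rescaled coordinates $t_i$ of the knots and $u_i$ of the tangency points are holomorphic near $(\epsilon,t,H)=(0,1,0)$. At $\epsilon=0$ they form the chain of $D_0=H^2$, and are algebraic over $\mathbb C(t,H)$.

The degree bound survives at $\epsilon=0$. Take finitely many $t_i,u_i$, and a linear combination $g_\epsilon$ of them with constant coefficients such that $g_0$ is a primitive element for them over $\mathbb C(t,H)$. For each small $\epsilon\ne0$, some finite family of monomials $t^jH^kg_\epsilon^l$ with $l\le M$ is linearly dependent. One family occurs for uncountably many $\epsilon$. Dependence means the vanishing of minors of Taylor coefficients, and these minors are holomorphic in $\epsilon$. So the family is dependent at $\epsilon=0$, and $g_0$ has degree at most $M$.

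**Step 2: the possible exponents.** We claim that
$$(\alpha,\beta)\in\{\pm(1,1),\ \pm(-1,2),\ \pm(2,-1)\}. \tag{3.2}$$
Inverting $t$ and $u$ in (3.1) changes the signs of all exponents, so assume $m>0$. By homogeneity, $t_i/t$ and $u_i/t$ are power series in $\zeta=Ht^{-m/2}$ with constant term one. Also $t_1/t=1+\kappa\zeta+\cdots$ with $\kappa\ne0$. These series generate a finite extension of $\mathbb C(\zeta)$, by Step 1 and the independence of the variables $t$ and $\zeta$.

Now put $H=1$. The $t_i,u_i$ become Puiseux series at $t=\infty$, and generate the function field of a compact Riemann surface with a marked point. The substitution $t\mapsto t_1$ shifts the indices. It is therefore an automorphism of this surface, different from the identity, that fixes the marked point with derivative one.

Such an automorphism has infinite order. Point stabilizers are finite in positive genus, so the surface is a sphere. In a suitable coordinate $z$, the marked point is $\infty$ and the automorphism is $z\mapsto z+1$. Thus $t=t(z)$ and $u_1=u(z)$ are rational functions with
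$$D_0(t(z),u(z))=D_0(t(z+1),u(z))=1. \tag{3.3}$$
Both have a pole of the same order $e\ge1$ at infinity. Comparing $t(z+1)/t(z)-1\sim e/z$ with $\kappa t^{-m/2}$ gives $em=2$.

If $\alpha,\beta>0$, this forces $(1,1)$. Otherwise suppose $\alpha<0$, so that $\beta=m+|\alpha|$. The case $\beta<0$ follows by exchanging the roles of $t$ and $u$.

If $t$ has a pole where $u$ has none, the first term of (3.1) cannot cancel. If $u$ has a pole where $t$ has none, the last term cannot cancel. By (3.3), a finite pole at $z$ would therefore produce poles at $z+1,z+2,\dots$. So $t$ and $u$ are polynomials of degree $e\le2$.

At a zero of $t$, equation (3.3) shows that $t^\alpha u^\beta$ is finite. Hence $u=0$ there, and then $t^\alpha u^\beta=-1$. This gives $|\alpha|\operatorname{ord}t=\beta\operatorname{ord}u$. Since $\beta>|\alpha|$, the orders are 2 and 1. Therefore $e=2$, $m=1$ and $(\alpha,\beta)=(-1,2)$, proving (3.2).

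**Step 3: the global curve.** For a suitable constant $C$, the functions $1$, $x-x_P$ and $y-s_Px-C$ have orders $0,\alpha,m$ at $P$. By (3.2), these are three consecutive integers in some order. So the linear system spanned by $1,x,y$ has no ramification anywhere. Plücker's formula gives its total ramification as $3(d+2g-2)$, where $d$ is the degree of the plane curve and $g$ its genus. Hence $d=2$. $\square$

### 3.3 Transcendental functions

Call $G\in\mathcal M$ *tame* if its shifts $T^iG$, $i\in\mathbb Z$, generate a field of finite transcendence degree over $\mathbb C$. This holds as soon as the shifts satisfy one nonzero polynomial relation: take a shortest dependent block of consecutive shifts and translate it. Tame germs form a $T$-stable subfield that is algebraically closed in $\mathcal M$.

**Lemma 3.** *If $f$ is transcendental and not a logarithm, then the germs $x_i$ $(i\in\mathbb Z)$ are algebraically independent over $\mathbb C$, or the germs $f(x_i)$ are.*

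*Proof.* Suppose instead that $x$ and $f(x)$ are both tame. We will find a coordinate in which the chain is a polynomial sequence, and deduce that $f$ is algebraic. We freely move the base point slightly along $h=0$, which preserves polynomial relations and hence tameness.

**Step 1: differential fields.** If $G,G_1$ are tame and $\partial_xG_1\ne0$, then $\partial_xG/\partial_xG_1$ is tame. Indeed, its shifts are $\partial_xT^iG/\partial_xT^iG_1$. To obtain the derivatives of all elements of a field, it suffices to adjoin those of a transcendence basis.

By (2.1), the germs
$$f'(c_1)=\frac{f(x_1)-f(x_0)}{x_1-x_0},\qquad c_1f'(c_1)-f(c_1)=x_0f'(c_1)-f(x_0)+\frac{h^2}2$$
are tame. The ratio of their derivatives gives $c_1$, so $c_1$ and $f(c_1)$ are tame.

From now on use the coordinate $w=\int\sqrt{f''}\,dx$, and let $\partial=d/dw$. Write $w_i$ and $w_{i-1/2}$ for the coordinates of $x_i$ and $c_i$, so that $w_j=w+2jh+O(h^2)$. Let $\mathcal K$ be the field of one-variable meromorphic germs $g$ for which $g(w_0)$ and $g(w_{1/2})$ are tame. It contains $x$ and $f(x)$ and is closed under $d/dx$. It therefore contains $\sqrt{f''}$ and is closed under $\partial$.

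Each $g\in\mathcal K$ satisfies an algebraic differential equation with constant coefficients. To see this, rewrite a relation among the $T^jg$ as a relation over $\mathbb C[h]$ among the germs $((T-1)/2h)^jg$. Divide by the largest possible power of $h$ and set $h=0$, where these germs become $\partial^jg$.

Call a subfield of $\mathcal K$ *admissible* if it is finitely generated over $\mathbb C$ and closed under $\partial$. We have shown that $x$ and $f(x)$ lie in an admissible field. Its transcendence degree is at least two.

**Step 2: a closed differential form.** We claim that some admissible field carries a nonzero closed 1-form $\omega$ with $\omega(\partial)=0$. Forms in this step are Kähler differentials over $\mathbb C$. For a subfield $K\subset\mathcal M$, the space $\Omega_K$ has dimension $\operatorname{trdeg}K$, and $\mathcal M\otimes_K\Omega_K$ injects into $\Omega_{\mathcal M}$.

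For admissible $K$, let $\mathcal A(K)=\{\omega\in\Omega_K:\omega(\partial)=0\}$. For $j\in\frac12\mathbb Z$, let $\omega^{(j)}\in\Omega_{\mathcal M}$ be the image of $\omega$ under $g\mapsto g(w_j)$. Let $\mathcal A_j(K)$ be the $\mathcal M$-span of the images of $\mathcal A(K)$. By tameness, $\sum_j\mathcal A_j(K)$ is finite-dimensional. Also
$$\mathcal A_0(K)\cap\mathcal A_j(K)=0\qquad(j\ne0), \tag{3.4}$$
because $w_0$ and $w_j$ are independent variables, so the two copies of $K$ are algebraically independent.

Call $\omega\in\mathcal A(K)$ *flat* if $\iota_\partial d\omega=0$, or equivalently $d\omega\in\bigwedge^2\mathcal A(K)$. The images of a flat form have zero Lie derivative along $\partial_w$ and $\partial_h$. As in [11], images of flat forms that are dependent over $\mathcal M$ are dependent over $\mathbb C$: differentiate a shortest relation having one coefficient equal to one.

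We can obtain enough flat forms by enlarging $K$. Let $\vec\omega$ be a basis of $\mathcal A(K)$, and write $\iota_\partial d\vec\omega=B\vec\omega$ with a matrix $B$ over $K$. Move the base point so that $B$ is holomorphic, and take an invertible solution of $\partial Y+YB=0$. The entries of $\vec\eta=Y\vec\omega$ are flat forms of the differential field $K'=K(Y)$, and their images span the spaces $\mathcal A_j(K)$.

The field $K'$ is admissible. Indeed, the entries of all the $\vec\eta^{(j)}$ span a finite-dimensional space over $\mathcal M$, hence over $\mathbb C$. They therefore lie in $\Omega_{M'}$ for one field $M'\subset\mathcal M$ of finite transcendence degree, which we may take to contain all the copies of $K$. The entries of $\vec\omega^{(j)}$ are independent, so $\vec\eta^{(j)}=Y(w_j)\vec\omega^{(j)}$ shows that $Y(w_j)$ has entries in $M'$.

Now let $k\ge1$ be the least integer such that
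$$\mathcal A_0(K)\cap\big(\mathcal A_1(K)+\dots+\mathcal A_k(K)\big)\ne0$$
for some base point and some admissible $K$. It exists by Step 1, finite dimensionality and shifting. With $K'$ as above, we obtain a relation
$$\omega^{(0)}=\omega_1^{(1)}+\dots+\omega_k^{(k)} \tag{3.5}$$
among images of flat forms of $K'$, with $\omega\ne0$.

Take any two linear functionals $\xi,\xi'$ on $\mathcal A_0(K')$. By minimality of $k$, extend $\xi$ to $\Omega_{\mathcal M}$ so that it vanishes on $\mathcal A_1(K'),\dots,\mathcal A_{k-1}(K')$. By (3.4), extend $\xi'$ so that it vanishes on $\mathcal A_k(K')$. Apply $d$ to (3.5) and evaluate on $(\xi,\xi')$. Every term on the right vanishes. Since $d\omega^{(0)}\in\bigwedge^2\mathcal A_0(K')$, it follows that $d\omega=0$.

**Step 3: polynomial sequences.** We use a theorem of Faltings and Wüstholz [17]: a closed regular 1-form on a smooth complex affine variety $V$ equals $\varphi^*\omega_G$, for some morphism $\varphi$ from $V$ to a connected commutative algebraic group $G$ and some invariant form $\omega_G$.

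Apply it to $\omega$ on a model $V$ of $K'$. After passing to a quotient, we may assume that $\omega_G$ vanishes on no positive-dimensional algebraic subgroup of $G$. At a suitable base point, the germs in $K'$ define a Zariski-dense holomorphic arc $\gamma(w)$ in $V$. Let $\mathbf u(w)\in\operatorname{Lie}G$ be a local logarithm of $\varphi(\gamma(w))$. It is nonconstant because $\omega\neq0$.

By Step 2, there is a relation $\sum_{i=0}^ra_i\omega^{(i)}=0$ with $a_i\in\mathbb C$ and $a_r\ne0$. Let $Z\subset G^{r+1}$ be the Zariski closure of the germ $(\varphi\gamma(w_i))_{0\le i\le r}$. The invariant form $\sum a_i\operatorname{pr}_i^*\omega_G$ vanishes on $Z$. It then vanishes on the algebraic group $G_1$ generated by $Z-Z$, which is the image of a power of $Z$ under an alternating sum.

By our choice of $G$, the group $G_1\cap(0\times\dots\times0\times G)$ is finite. So on $\operatorname{Lie}G_1$, the last component is a linear function of the others. Hence $\mathbf u(w_r)$ is an affine function, with constant coefficients, of $\mathbf u(w_0),\dots,\mathbf u(w_{r-1})$.

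The constant 1 and the components of the $\mathbf u(w_i)$, for integers $i\ge0$, thus span a finite-dimensional $T$-stable space. On it $T-1$ is nilpotent, because it raises the order of vanishing along $h=0$. The same argument applies to the indices $i+\frac12$. Choosing a nonconstant component $u$ of $\mathbf u$, we get, for some $q$,
$$(T-1)^qu(w)=(T-1)^qu(S_hw)=0. \tag{3.6}$$

**Step 4: $S_h$ is algebraic.** Primes now denote derivatives in $w$. Move the base point so that $u'\ne0$. The formal logarithm of $T$ is a derivation $2hv(w,h)\partial_w$ with $v(w,0)=1$. By (3.6), $(\log T)u$ is a finite sum, so $v$ is holomorphic.

Choose a holomorphic $z(w,h)$ with $v\,\partial_wz=1$ and $z(w,0)=w$. Then $\log T=2h\partial_z$, and (3.6) gives
$$u(w)=P(z,h),\qquad u(S_hw)=Q(z,h),$$
where $P,Q$ are polynomials in $z$ with coefficients holomorphic in $h$. Setting $h=0$ shows that $u$ is a polynomial. So $S_h(w)$ is algebraic in $w$ for each small $h$. Implicit differentiation also shows that its Taylor coefficients in $h$ are rational in $w$.

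Put $y=f(x)$, $s=dy/dx$, $E=x'$ and $\lambda=E'/E$. Then $s'=1/E$ and $y'=sE$. Taylor expansion gives $D(x(w),x(w+\tau))=\tau^2/2-\lambda\tau^3/6+O(\tau^4)$, so
$$S_h(w)=w+h+\tfrac16\lambda(w)h^2+O(h^3). \tag{3.7}$$
Thus $\lambda$ is rational. If it were constant, $E$ would be affine in $x$, and $d^2f/dx^2=E^{-2}$ would make $f$ quadratic or a logarithm. So $\lambda$ is nonconstant.

**Step 5: $f$ is algebraic.** Here "algebraic" means algebraic over $\mathbb C(w)$. For small $h\ne0$, write $S=S_h$ and $\Delta g=g\circ S-g$. We use the following fact, obtained by differentiating at $h=0$.

$(*)$ If $S_h^*(g\,dw)=g\,dw$ for all small $h$, then $g$ is constant.

Equation (2.1) reads
$$(s\circ S)\Delta x-\Delta y=h^2/2. \tag{3.8}$$
Differentiating it, and then differentiating the result, gives
$$\Delta s=\frac{S'}{E\,(E\circ S)}\Delta x,\qquad \nu\,\Delta x=2E-\Big(S'+\frac1{S'}\Big)E\circ S, \tag{3.9}$$
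where $\nu=S''/S'-\lambda-S'(\lambda\circ S)$. This function is algebraic and tends to $-2\lambda\not\equiv0$ as $h\to0$. So $\Delta x=AE+B(E\circ S)$ with $A=2/\nu$ and $B$ algebraic. One more differentiation gives
$$(1+A'+\lambda A)E=\big(S'-B'-BS'(\lambda\circ S)\big)E\circ S.$$
The left coefficient tends to $\lambda'/\lambda^2\not\equiv0$. Hence $(E\circ S)/E$ is algebraic for all small $h\neq0$.

Write $\lambda=R'+\sum r_i/(w-e_i)$, with $R$ rational and the $e_i$ distinct. On the compact Riemann surface of $w$, $S$ and $(E\circ S)/E$, the form
$$S^*(\lambda\,dw)-\lambda\,dw=d\log\big((E\circ S)/E\big)$$
has only simple poles, with integer residues. So $\Delta R$ has no poles and is constant. By $(*)$, $R'$ is constant. If $R'\ne0$, then every $S_h$ is a translation, contrary to (3.7). Thus $R'=0$.

Take any $\mathbb Q$-linear map $\chi:\mathbb C\to\mathbb Q$ with $\chi(1)=0$, and put $\beta=\sum\chi(r_i)\,dw/(w-e_i)$. The form $S^*\beta-\beta$ is a rational multiple of the logarithmic differential of a meromorphic function. It has no residues, so it is zero. By $(*)$, $\beta=0$. Hence all $r_i$ are rational and $E$ is algebraic. By (3.9), so are $\Delta x$ and $\Delta s$.

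We finally claim that if $g'$ is algebraic and $\Delta g$ is algebraic for all small $h$, then $g$ is algebraic. On the compact Riemann surface $X$ of $g'$, Hodge decomposition gives unique forms $\beta_1$, with at most simple poles, and $\beta_2$, holomorphic, such that $dg$ and $\beta_1+\overline{\beta_2}$ have the same residues and periods.

Pull back to the surface of $(w,S,g',g'\circ S,\Delta g)$ by its two maps to $X$. The two pullbacks of $dg$ differ by the exact form $d(\Delta g)$, so uniqueness gives $S^*\beta_i=\beta_i$. By $(*)$, each $\beta_i$ is a constant multiple of $dw$. Since $dw$ has a multiple pole, both are zero. Thus $g$ is meromorphic on $X$, which proves the claim.

The claim makes $x$ and $s$ algebraic. By (3.8) and $y'=sE$, it then makes $y$ algebraic. So $x$ and $f(x)$ are algebraically dependent, a contradiction. $\square$

### 3.4 Lower bounds on network size

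***Proof of the lower bounds in Theorem 1.*** Distinct lines $\ell_i$ require distinct activation patterns. So a network of size $N$ that outputs $f_n^*$ has $n\le2^N$, which gives the lower bound in (a).

For (c), let $F_0=\mathbb Q$ if $f$ is transcendental. Otherwise let $F_0\subset\mathbb R$ be a finitely generated field over which the curve of $f$ is defined. Over all $n$, there are countably many polynomials over $F_0$ in $\delta$, the chain and its $f$-values. Each is an analytic function of $(a,b)$, and so vanishes either identically or on a null set. Fix $(a,b)$ outside all these null sets. The resulting numbers satisfy exactly the same relations over $F_0$ as the germs.

Suppose $f$ is transcendental. All $x_i$ and $f(x_i)$, $0\le i\le n$, lie in $\mathbb Q(\mathbf p,a,b,\delta)$. Lemmas 3 and 1(i) give
$$n+1\le(N+2)^2+3.$$

Suppose $f$ is algebraic, and put $F=F_0(a,\delta)$. Impose three conditions on $n$ variable lines $\ell_i$:

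- each $\ell_i-\delta/2$ lies on the dual curve;
- consecutive lines $\ell_i+\delta/2$ meet on the curve;
- $(a,\ell_1(a)+\delta/2)$ lies on the curve.

After clearing denominators, these are equations over $F$ of degree at most some $d=d(f)$. By the choice of $(a,b)$, the points and lines of our chain are smooth points of the curve and its dual. Near $\mathbf p$, the equations therefore reduce to (2.1) with $x_0=a$. Since $D_x$ and $D_c$ are nonzero, $\mathbf p$ is an isolated complex solution.

By biduality, a point of tangency is a rational function of its tangent line. So $F(\mathbf p)$ contains the chain up to $x_{n-1}$ and its $f$-values, and $[F(\mathbf p):F]\ge[K_{n-1}:K_0]$. Lemmas 2 and 1(ii) give
$$(n-1)\log2\le(2+\log d)(N+2)^2.\qquad\square$$

## 4 ReLU network architectures that achieve the upper bounds

The upper bound in (c) follows from [3, Theorem 3.1]: two hidden layers of width $W\ge8$ can output every continuous piecewise linear function on an interval with fewer than $\lfloor(W-2)/6\rfloor(W-2)$ breakpoints. For (a) and (b), we find the active segment by binary search.

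### 4.1 From programs to exact networks

A *program* is a fixed sequence of operations on real registers, with input $x$. Three operations have cost one: an affine combination, a test $\mathbf 1[z\ge0]$, and the product of a bit and a register. A fourth operation has cost $\sqrt M$. It multiplies a register by an entry $A(j)$ of a fixed table of length $M$, where the integer $j$ is held in a register.

Tests are discontinuous, but convexity lets a network reproduce the final output exactly.

**Lemma 4.** *If a program with $R$ registers and cost $C$ computes a convex piecewise linear function $g$ on $\mathbb R$, then a network of size $O(RC)$ outputs $g$ on $[a,b]$.*

*Proof.* First remove the tables. Put $\mu=\lceil\sqrt M\rceil$ and $j=j_1\mu+j_2$ with $0\le j_1,j_2<\mu$. The bits $\mathbf 1[j_1=k]$, and then the bits $\mathbf 1[j_2=l]$, are differences of tests. After padding the table with zeros,
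$$A(j)z=\sum_l\mathbf 1[j_2=l]\sum_kA(k\mu+l)\big(\mathbf 1[j_1=k]\,z\big).$$
This takes a bounded number of rounds of $O(\mu)$ parallel operations of the first three kinds.

Every intermediate quantity is a possibly discontinuous piecewise affine function of $x$ with finitely many pieces. So all are bounded in absolute value by some $B$ on $[a-1,b+1]$. A register is carried through a layer as $\sigma(z+B)-B$. Its product with a bit $\beta$ is $\sigma(z+B(2\beta-1))-B\beta$.

Replace each test by $\sigma(z/\eta+1)-\sigma(z/\eta)$, which is correct unless $-\eta<z<0$. Let $\Sigma$ be the finite set of breakpoints and isolated zeros of the tested quantities. For small enough $\eta$, we get a network $\tilde g$ of size $O(RC)$ that equals $g$ on $[a-1,b+1]$ outside any prescribed neighbourhood of $\Sigma$.

For all sufficiently small $\tau>0$,
$$g(x)=\max\{2g(x+\tau)-g(x+2\tau),\ 2g(x-\tau)-g(x-2\tau)\}. \tag{4.1}$$
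Indeed, both entries are at most $g(x)$ by convexity, and $g$ is affine on at least one of $[x,x+2\tau]$ and $[x-2\tau,x]$.

Choose three small values of $\tau$ for which the sets $\Sigma+\{\pm\tau,\pm2\tau\}$ are pairwise disjoint. Evaluate the right side of (4.1) for each, with $\tilde g$ in place of $g$. If the neighbourhood of $\Sigma$ is small enough, at least two results are correct at every $x\in[a,b]$. Their median is $g(x)$. This uses twelve copies of $\tilde g$ and $O(1)$ further neurons. $\square$

### 4.2 Networks of logarithmic size

***Proof of the upper bound in Theorem 1(a).*** Equivalence changes a program by a bounded amount, so we consider the three model functions.

- For $x^2$, the $c_i$ form an arithmetic progression, and $\ell_i(x)=2c_ix-c_i^2+\delta/2$.
- For $-\log x$, the $c_i$ form a geometric progression, because $D$ depends only on $x/c$. Here $\ell_i(x)=1-\log c_i-x/c_i+\delta/2$.
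- For $1/x$, put $r_i=x_i^{-1/2}$. The largest gap between the $i$th chord and $f$ is $(r_{i-1}-r_i)^2$, so the $r_i$ form an arithmetic progression. Here $\ell_i(x)=r_{i-1}^2+r_i^2-r_{i-1}^2r_i^2x-\delta/2$.

Extend these formulas to all integers $i$. In each case, $i\mapsto\ell_i(x)$ satisfies a linear recurrence of order at most five, with coefficients independent of $i$ and $x$. So $V_i=(\ell_{i-1}(x),\dots,\ell_{i+3}(x))$ satisfies $V_{i+1}=AV_i$ for a fixed matrix $A$.

Start from $(i,V_i)=(1,V_1)$. For $k=\lfloor\log_2n\rfloor,\dots,0$, form the candidate $(i',V_{i'})=(i+2^k,A^{2^k}V_i)$. Accept it if $i'\le n$ and $\ell_{i'}(x)\ge\ell_{i'-1}(x)$. For $i'\le n$, the second condition says $x\ge x_{i'-1}$. At the end, therefore, $\ell_i(x)=\max_{1\le j\le n}\ell_j(x)$.

The program has $O(1)$ registers and cost $O(\log n)$, so Lemma 4 applies. $\square$

### 4.3 The remaining conics

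***Proof of Theorem 1(b).*** Fix an integer $q\ge2$. Write each index $i\le n$ with digits $i_0,\dots,i_{q-1}$ in base $\mu=\lceil(n+1)^{1/q}\rceil$. We claim that, for large $n$,
$$\ell_i(x)=\frac{\alpha_ix+\beta_i}{\gamma_i},\qquad\gamma_i\ne0, \tag{4.2}$$
where $\alpha_i,\beta_i,\gamma_i$ are values of three complex polynomials of degree $O_q(1)$ at $O_q(1)$ table entries, each indexed by one digit of $i$.

For $-\sqrt x$, we have $D(x,c)=(\sqrt x-\sqrt c)^2/(2\sqrt c)$. Write $\sqrt{c_i}=2\delta r_i^2$ with $r_i>0$. Then (2.1) gives
$$\sqrt{x_i}=2\delta r_i(r_i+1)=2\delta r_{i+1}(r_{i+1}-1),$$
so $r_{i+1}=r_i+1$. Since $\ell_i(x)=\delta/2-\delta r_i^2-x/(4\delta r_i^2)$, the claim follows.

The other three graphs lie on a conic $y^2=Q(x)$. For large $n$ we have $\delta<2$, and this conic meets its translate $(y-\delta)^2=Q(x)$ in four distinct complex points, two of them at infinity. Our chords $\ell_i+\delta/2$ are tangent to the translate.

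By [12] (see also [13]), the pairs consisting of a point of the first conic and a tangent through it to the second form an elliptic curve. Passing to the next chord is a translation of this curve. The projection to the tangent line has degree two, so with a suitable origin and coordinate it is the Weierstrass function $\wp$. The origin corresponds to a common tangent, which is not one of our chords. Thus the homogeneous coordinates of $\ell_i$ are polynomials of degree at most two in the finite number $\wp(z+i\omega)$, for some $z,\omega\in\mathbb C$.

Choose generic $\zeta_0,\dots,\zeta_{q-1}$ with sum $z$. Then $z+i\omega=\sum_l(\zeta_l+i_l\mu^l\omega)$. Apply the addition formulas for $\wp$ and $\wp'$ to this sum $q-1$ times. By genericity, no pole or zero denominator occurs for any $1\le i\le n$. Clearing denominators proves (4.2).

Store complex numbers as pairs of registers. The digits of $i$ are found by binary long division at cost $O_q(\log n)$. So a register can be multiplied by $\alpha_i$, $\beta_i$ or $\gamma_i$ at cost $O_q(n^{1/q})$.

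It remains to divide by $\gamma_i$. Split $\{1,\dots,n\}$ into consecutive blocks of length $\lceil n^{1/3}\rceil$, the last possibly shorter. If $J$ is the block containing $i$, then
$$\frac1{\gamma_i}=\Big(\prod_{j\in J}\gamma_j\Big)^{-1}\prod_{j\in J\setminus\{i\}}\gamma_j.$$
The first factor comes from a table of length $O(n^{2/3})$, at cost $O(n^{1/3})$. The second is applied by running through the block, at cost $O_q(n^{1/3+1/q})$.

Hence $\ell_i(x)$ can be computed from $(i,x)$ at that cost, with $O_q(1)$ registers. Run the binary search of Section 4.2 with these evaluations, clipping out-of-range indices before any table is read. Lemma 4 gives size $O_q(n^{1/3+1/q}\log n)$. Take $q>1/\varepsilon$. $\square$

**Remark:** The network of [4] folds the interval by reflections that preserve the error of the parabola. Section 4.2 needs only a recurrence among the segments, which is why it also covers the unevenly spaced knots of $1/x$ and $-\log x$.

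## 5 An explicit interval

Theorem 1(c) allows a null set of exceptional intervals. For one of the test cases of [1], we can prove the bound directly.

**Theorem 2.** *For $f(x)=x^3$ on $[0,1]$ and every $n\geq 1$,*
$$\operatorname{size}(f_n^*)\ge0.6\sqrt{n-1}-2.$$
*In particular, $\operatorname{size}(f_n^*)=\Theta(\sqrt n)$.*

*Proof.* Equations (2.1) and (2.2) remain valid, since $f$ is strictly convex. Here $D(x,c)=x^3-3c^2x+2c^3$. Rescaling the input and output preserves size, so assume $x_0=0$, $c_1=1$ and $\delta=2$.

List the chain as $v_0,v_1,v_2,\dots$ and put $F_k=\mathbb Q(v_0,\dots,v_k)$. The numbers $v_{k-1}$ and $v_{k+1}$ are roots of the cubic $D(\cdot,v_k)-2$ for odd $k$, and of $D(v_k,\cdot)-2$ for even $k$. Removing the root $v_{k-1}$ leaves a quadratic $Q_k$ over $F_k$. We need two observations.

First, the root of $Q_k$ other than $v_{k+1}$ is negative. For odd $k$, the three roots of the cubic sum to zero. For even $k$, their pairwise products sum to zero.

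Second, if $v_k$ is replaced by a negative number $v$, the cubic has two nonreal roots. The critical values of $D(\cdot,v)$ are $0$ and $4v^3$, and those of $D(v,\cdot)$ are $0$ and $v^3$. All are below 2.

Now $Q_1=X^2-3$ is irreducible. If $Q_k$ is irreducible, then $F_{k+1}$ has a real embedding that fixes $F_k$ and sends $v_{k+1}$ to a negative number. Under this embedding $Q_{k+1}$ has no real root, so $Q_{k+1}$ is irreducible too. Hence $[F_k:\mathbb Q]=2^{k-1}$.

Write $\ell_i(x)=s_ix+t_i$, so that $s_i=3c_i^2$ and $t_i=1-2c_i^3$. The field $\mathbb Q(\mathbf p)$ contains $F_{2n-1}$, and so has degree at least $4^{n-1}$. As in Section 3.4, $\mathbf p$ is an isolated solution of
$$t_1=-1,\qquad4s_i^3=27(t_i-1)^2,$$
$$(s_it_{i+1}-s_{i+1}t_i+s_i-s_{i+1})(s_i-s_{i+1})^2=(t_{i+1}-t_i)^3.$$
Lemma 1(ii) with $d=4$ gives $(n-1)\log4\le(2+\log4)(N+2)^2$, which implies the bound. $\square$

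Table 1 collects the results for the three test functions of [1].

Table 1. Least network size for the optimal approximation with $n$ pieces

| Target function | Interval | Size |
|---|---|---|
| $x^2$ | every interval | $\Theta(\log n)$ |
| $x^3$ | $[0,1]$, and almost every $[a,b]\subset(0,\infty)$ | $\Theta(\sqrt n)$ |
| $e^x$ | almost every interval | $\Theta(\sqrt n)$ |

## 6 Conclusion

Among analytic functions with $f''>0$, conics and logarithms are exactly those whose optimal approximations have networks of size $o(\sqrt n)$ on typical intervals. For every other function, the optimal approximation costs as much, in order of magnitude, as the hardest function with $n$ pieces. Depth beyond two hidden layers then saves at most a constant factor.

Two questions remain open. For the conics in Theorem 1(b), the size lies between $\Omega(\log n)$ and $O(n^{1/3+\varepsilon})$, and we do not know its order. For a transcendental function on a prescribed interval, such as $e^x$ on $[0,1]$, our method would require algebraic independence of specific numbers, which we have not proved.
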